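\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Intractability of Minimum-Power Spike-Pattern Design\\ for Theta, SNIPER and Sinusoidal Neuron Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single phase-model neuron can be made to spike at any prescribed time, and the stimulus of least power is known in closed form. We study the same design problem for a population that shares one stimulus of unrestricted amplitude. We consider uncoupled theta neurons, SNIPER neurons with gain inversely proportional to frequency, and sinusoidal neurons with a common gain. In each model it is NP-hard to decide whether a fully specified spike raster can be produced, even when the frequencies are distinct integers of polynomial size and all neurons start from a common spike. For theta and SNIPER populations with two frequencies and free initial phases, we give an exact algebraic criterion for a firing order to be realizable, and we prove that the question is complete for the existential theory of the reals. In that setting, some realizable orders require power exponential in the number of neurons, and the minimum power of a realizable order is NP-hard to approximate within an exponential factor.
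\end{abstract}

\maketitle

\section{Introduction}

Electrical stimulation usually reaches many neurons through one channel. A basic task is therefore to choose one waveform so that the cells fire in a desired pattern, and phase models are a standard setting for this task \cite{Brown04}. For one neuron it is well understood. Moehlis, Shea-Brown and Rabitz \cite{Moehlis06} derived minimum-power stimuli by the calculus of variations. Dasanayake and Li \cite{DL} found them in closed form for the sinusoidal, SNIPER and theta models, with and without an amplitude bound. They noted that every spiking time is feasible when the amplitude is free, and they named populations with different frequencies as the next problem.

Later work on phase-model populations has concentrated on final states and firing rates. Li, Dasanayake and Ruths \cite{LDR} proved controllability of finite ensembles with distinct frequencies and computed optimal stimuli numerically. Zlotnik and Li \cite{ZL} found optimal waveforms for weak entrainment. For theta neurons, a simultaneous spike amounts to prescribing finitely many Sturm--Liouville eigenvalues, and the corresponding least-norm problem is studied in \cite{IV,Valeev}. Whole spike sequences have been treated mainly for integrate-and-fire models, through convex optimization \cite{Ahmadian} and conditions for selective spiking \cite{ChingRitt,Nandi}.

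Controllability does not determine which spikes can be emitted on the way to a final state. One restriction is classical: by Sturm's theorem, a faster neuron fires between any two spikes of a slower one. It is natural to hope that a few such rules describe all feasible patterns, and that the cheapest stimulus can then be computed efficiently.

In this paper we show that both hopes fail in the worst case, the second unless $\mathrm{P}=\mathrm{NP}$. For the three models of \cite{DL}, with the gains specified below, feasibility of a raster is NP-hard even for distinct frequencies and a common initial spike. For theta and SNIPER populations with two frequencies and free initial phases, firing orders can encode any system of strict polynomial inequalities, and the minimum power can be exponential in the population size.

Two known ideas underlie the proofs. Identical oscillators of these types conserve cross-ratios \cite{WS,MMS}, and arithmetic can be encoded in projective configurations, as in the work of von Staudt, Mn\"ev \cite{Mnev} and Shor \cite{Shor}. To connect them, we show that a firing order can compare two conserved cross-ratios, and that one stimulus can carry out any list of such comparisons.

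Section \ref{sec:problem} formulates the problem and states the results. Section \ref{sec:main} proves them, first for two frequencies and then for distinct frequencies.

\section{Optimal Control of Spiking Populations}
\label{sec:problem}

Consider $N$ uncoupled neurons with frequencies $\omega_j>0$, and put $\lambda_j=\omega_j^2/4$. All receive the same locally square integrable stimulus $I(t)$. The theta, SNIPER and sinusoidal models are
\begin{align}
\dot\theta_j&=1+\cos\theta_j+(1-\cos\theta_j)(\lambda_j+I),\label{eq:theta}\\
\dot\theta_j&=\omega_j+(2/\omega_j)(1-\cos\theta_j)\,I,\label{eq:sniper}\\
\dot\theta_j&=\omega_j+z\sin\theta_j\,I,\label{eq:sine}
\end{align}
where $z\ne0$ does not depend on $j$. Neuron $j$ spikes when $\theta_j\in2\pi\mathbb Z$.

A \emph{raster} is a finite list of positive spike times, each labeled by a neuron. Let $T$ be its last time. A stimulus \emph{produces} the raster if these are exactly the spikes in $(0,T]$. The population version of the problem in \cite{DL} is
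\begin{align}
\min_{I}\quad&\int_0^T I(t)^2\,dt\label{eq:problem}\\
\text{s.t.}\quad&\theta_j(0)=0\ \text{ for all } j,\nonumber\\
&I\text{ produces the given raster}.\nonumber
\end{align}
Following \cite{DL}, we call the integral the power.

\begin{theorem}\label{thm:np}
In each of the models \eqref{eq:theta}--\eqref{eq:sine}, feasibility of \eqref{eq:problem} is NP-hard. More precisely, from a 3-CNF formula one can compute in polynomial time distinct, polynomially bounded integers $\omega_j$ and a raster with times in $\pi\mathbb Q$ such that the following hold.

(a) If the formula is satisfiable, a smooth stimulus produces the raster from $\theta_j(0)=0$.

(b) Otherwise no stimulus produces it, even if the initial phases are free and the spike times may be moved without changing their order.
\end{theorem}

When the times of a raster are distinct, its labels form a word $W$, the \emph{firing sequence}. We call $W$ \emph{realizable} if it occurs for some initial phases, some stimulus and some spike times. We write $\mathcal E(W)$ for the infimum of the power over all these choices.

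For the next two results, fix $0<\omega_S<\omega_F$ and let each neuron be either \emph{slow}, with frequency $\omega_S$, or \emph{fast}, with frequency $\omega_F$. Recall that $\ER$ is the class of problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It lies between NP and PSPACE. Solvability of a system of strict polynomial inequalities with integer coefficients is $\ER$-complete \cite{SS,Matousek}.

\begin{theorem}\label{thm:er}
For theta or SNIPER populations with these two frequencies:

(a) Realizability of a firing sequence is $\ER$-complete.

(b) For every $k$ there is an unrealizable sequence whose restriction to any $k$ neurons is realizable.
\end{theorem}

\begin{theorem}\label{thm:power}
In the setting of Theorem \ref{thm:er}, there are constants $c,C>0$ and a polynomial-time map from 3-CNF formulas to realizable sequences $W$, with $N$ neurons and at most $CN^2$ spikes, such that
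\begin{align*}
\mathcal E(W)&\le N^{C}&&\text{if the formula is satisfiable},\\
\mathcal E(W)&\ge 2^{cN}&&\text{otherwise}.
\end{align*}
Here $N$ is at least the number of clauses. In particular, it is NP-hard to approximate the minimum power of a realizable sequence within a factor $2^{cN/2}$.
\end{theorem}

Theorem \ref{thm:er}(b) and the existence of exponentially expensive sequences do not depend on any complexity assumption.

\section{Stimuli for Specified Firing Patterns}
\label{sec:main}

\subsection{Properties Common to the Three Models}

Put $v_j=-\cot(\theta_j/2)$ in \eqref{eq:theta}, and $v_j=-(\omega_j/2)\cot(\theta_j/2)$ in \eqref{eq:sniper} and \eqref{eq:sine}. The first two models become $\dot v_j=v_j^2+\lambda_j+I$, so they are equivalent. The third becomes $\dot v_j=v_j^2+\lambda_j-zIv_j$. Writing $v_j=-\dot y_j/y_j$ gives, respectively,
\begin{equation}\label{eq:linear}
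\ddot y_j+(\lambda_j+I)y_j=0,\qquad \ddot y_j+zI\dot y_j+\lambda_jy_j=0 .
\end{equation}
The spikes are the zeros of $y_j$. Between two of them, $v_j$ runs from $-\infty$ to $+\infty$.

\subsubsection{Information contained in the firing order}

We identify the projective line with $\R/\pi\mathbb Z$ through $e(\xi)=(\cos\xi,\sin\xi)$, and with $\R\cup\{\infty\}$ through $\tan\xi$. The group $SL_2(\R)$ acts on it and preserves cyclic order. For four points in cyclic order, define the invariant
\[
[a,b,c,d]=\frac{(b-a)(d-c)}{(c-b)(d-a)}>0 .
\]
It satisfies $[b,c,d,a]=1/[a,b,c,d]$, and it increases when either arc $[a,b]$ or $[c,d]$ is enlarged. Hence the cyclic order
\begin{equation}\label{eq:nest}
a'\,a\,b\,b'\,c'\,c\,d\,d'
\end{equation}
implies $[a,b,c,d]<[a',b',c',d']$.

By \eqref{eq:linear}, the points $-v_j(t)$ of neurons with equal frequency are moved by a common element of $SL_2(\R)$. Their cross-ratios are therefore constant in time \cite{WS,MMS}. The next lemma shows that a repeated word reveals the order of all the points at one instant.

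\begin{lemma}\label{lem:snap}
Suppose that each neuron has two consecutive spikes, one before and one after time $t$. Suppose that the earlier spikes occur in a strict order $U$, and the later ones in the same order. Then $-v_j(t)$ increases strictly along $U$.
\end{lemma}

\begin{proof}
Let $i$ precede $j$ in $U$. Neither neuron fires between the earlier spike of $j$ and the later spike of $i$, and $d=v_i-v_j$ tends to $+\infty$ at both ends of this interval. Also $\dot d=c(t)d+\lambda_i-\lambda_j$ with $c$ locally integrable, so $d\exp(-\int c)$ is monotone. Thus $d>0$ throughout.
\end{proof}

For example, take fast neurons $a,b,c,d$ and slow neurons $A,B,C,D$. The sequence
\[
(AabBCcdD)^2\,(abcd)^3a\,(ABbcCDda)^2
\]
obeys Sturm's rule. Its first part forces $[a,b,c,d]<[A,B,C,D]$, and its last part forces the reverse inequality. No stimulus produces it.

\subsubsection{Adjusting the spike times}

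We use two classical substitutions \cite{Hartman}. Let $q(s)$ and $m(s)>0$ be smooth, and consider
\begin{equation}\label{eq:weight}
y_j''+(q+\lambda_jm)y_j=0 .
\end{equation}
In the time $t=\int_0^s\sqrt m$, the functions $m^{1/4}y_j$ solve the first equation in \eqref{eq:linear} with
\begin{equation}\label{eq:liouville}
I=\frac qm-m^{-1/4}\frac{d^2}{dt^2}m^{1/4}.
\end{equation}
If $q=0$, then the $y_j$ also solve the second equation, with $zI=\dot m/(2m)$. Thus it suffices to design the weight $m$.

Second, if $u>0$ solves $u''+qu=0$, then
\begin{equation}\label{eq:gauge}
x=\int u^{-2}ds,\qquad w_j=y_j/u
\end{equation}
turns \eqref{eq:weight} into $d^2w_j/dx^2+\lambda_jmu^4w_j=0$. This substitution leaves the time $t$ unchanged.

\begin{lemma}\label{lem:time}
Suppose that solutions $y_1,\dots,y_N$ of \eqref{eq:weight} have, in $(s_0,\ell]$, exactly the distinct zeros $s_1<\dots<s_L<\ell$. Let $0<\tau_k<\int_{s_{k-1}}^{s_k}\sqrt m$. Then $m$ can be replaced by a smooth positive weight, unchanged on a neighborhood of $[0,s_0]$, so that the solutions with the same initial data have their zeros in the same order and with time gaps exactly $\tau_1,\dots,\tau_L$.
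\end{lemma}

\begin{proof}
Let $J_k=(s_{k-1},s_k)$. Choose smooth cutoffs $0\le\zeta_k\le1$ with compact support in $J_k$, and a smooth positive periodic function $g$ of mean one, so that
\[
\int_{J_k}\sqrt{m(1-\zeta_k)}+\langle\sqrt g\,\rangle\int_{J_k}\sqrt m<\tau_k
\]
for all $k$. This is possible because the mean $\langle\sqrt g\,\rangle$ is small when $g$ is concentrated. For $a\in[0,1]^L$ put
\[
m_a(s)=m(s)\Big[1+\sum_k a_k\zeta_k(s)\big(g(\nu s)-1\big)\Big].
\]

As $\nu\to\infty$, these weights stay bounded and their primitives converge to that of $m$, uniformly in $s$ and $a$. The solutions therefore converge in $C^1$. For large $\nu$ their zeros keep the same order, lie near the $s_k$, and depend continuously on $a$. The $k$th time gap exceeds $\tau_k$ when $a_k=0$ and is less than $\tau_k$ when $a_k=1$. The Poincar\'e--Miranda theorem gives an $a$ for which all gaps are exact.
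\end{proof}

Gaps cannot be lengthened in the same way, in contrast with the single-neuron case. Suppose that $\lambda_a,\lambda_c\ge\lambda_b+\Delta$ with $\Delta>0$, and that three neurons fire in the order $cbacba$. During the middle gap, Lemma \ref{lem:snap} gives $d=v_c-v_a>0$ and $r=(v_b-v_a)/d\in(0,1)$. In all three models,
\[
\dot r\le-r(1-r)d-\Delta/d\le-2\sqrt{\Delta\, r(1-r)} .
\]
The gap is therefore at most $\pi/(2\sqrt\Delta)$ for every stimulus.

\subsection{Theta and SNIPER Models with Two Frequencies}

Let $\Delta=\lambda_F-\lambda_S$ and $\kappa=(\lambda-\lambda_S)/\Delta$, so that $\kappa=0$ for slow neurons and $\kappa=1$ for fast ones. We work with
\begin{equation}\label{eq:kappa}
y''+(1+\kappa m)y=0,
\end{equation}
which is \eqref{eq:weight} with weight $m/\Delta$ and $q=1-\lambda_Sm/\Delta$.

A slow solution has the form $\det(n_j,e(s))$ for a fixed vector $n_j$. A fast solution has the form $\det(n_j,P(s))$, where $P(s)\in\R^2$ solves \eqref{eq:kappa} with $\kappa=1$ and $\det(P,P')=1$. The argument of $P$ has derivative $|P|^{-2}>0$, and fast neuron $j$ fires when $P$ crosses the line $\R n_j$.

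\subsubsection{An exact criterion}

Let $P_i\in\R^2$ and $h_i\in(0,\pi)$ satisfy $\det(P_{i-1},P_i)=\sin h_i$. Join consecutive points by the arcs
\begin{equation}\label{eq:arc}
\frac{\sin(h_i-s)P_{i-1}+\sin(s)P_i}{\sin h_i},\qquad 0\le s\le h_i .
\end{equation}
Each arc satisfies $P''+P=0$ and $\det(P,P')=1$, and it turns by less than $\pi$. At $P_i$ the derivative jumps by $-\mu_iP_i$, where
\begin{equation}\label{eq:mass}
\mu_i=\frac{\sin(h_i+h_{i+1})-\det(P_{i-1},P_{i+1})}{\sin h_i\,\sin h_{i+1}} .
\end{equation}
The curve thus solves \eqref{eq:kappa} with $\kappa=1$ and with $m$ replaced by the measure $\mu$ that has atoms $\mu_i$.

Suppose that all $\mu_i\ge0$. Let $m=\eps+\mu_\eps$, where $\mu_\eps$ is a mollification of width $\eps$. As $\eps\to0$, the vector solutions converge uniformly, and their arguments are strictly increasing. Any strict order of zeros therefore persists for small $\eps$, and \eqref{eq:liouville} gives a smooth stimulus that realizes it.

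In the next statement, a population with only one frequency is regarded as fast. This is harmless, because $I$ absorbs a common shift of the $\lambda_j$.

\begin{proposition}\label{prop:crit}
A sequence $W$ of length $L$ is realizable if and only if there are unit vectors $E_i$, vectors $P_i$, $0\le i\le6L$, and vectors $n_j$ in $\R^2$ such that
\begin{gather*}
\det(P_{i-1},P_i)=\det(E_{i-1},E_i)>0,\\
\det(P_{i-1},P_{i+1})\le\det(E_{i-1},E_{i+1}),\\
y_{j,i-1}\,y_{j,i}\ge0,
\end{gather*}
and $y_{j,i}=0$ exactly when $i=6k$ and the $k$th letter of $W$ is $j$. Here $y_{j,i}=\det(n_j,P_i)$ for fast $j$, and $y_{j,i}=\det(n_j,E_i)$ for slow $j$.
\end{proposition}

\begin{proof}
Given such vectors, let $h_i$ be the angle from $E_{i-1}$ to $E_i$. The masses \eqref{eq:mass} are nonnegative, and the sign conditions exclude zeros inside the arcs. Extend the last arc slightly and smooth as above.

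Conversely, let $W$ be realizable. We may assume that $I$ is smooth and that no spike occurs at time zero. Write a vector solution of the slow equation with Wronskian one as $r(t)e(s(t))$. As functions of $s$, the quotients $y_j/r$ solve \eqref{eq:kappa} with $m=\Delta r^4$.

Between consecutive spikes, and before the first one, some fast solution has no zero. By Sturm's theorem, $s$ and $\arg P$ each increase by at most $\pi$ there. Divide each such gap into three pieces on which both increase by at most $2\pi/3$.

On a piece with midpoint $s_*$, apply \eqref{eq:gauge} with the slow solution $\cos(s-s_*)$. Some fast solution $w(x)$ is positive on the piece, and it is strictly concave. A second solution is $w\int w^{-2}$. The transfer matrix is therefore determined by the end values of $w$, its end slopes, and $\int w^{-2}dx$.

Consider tent functions with the same end values, whose apex moves vertically from the chord to the intersection of the two end tangents. The graph of $w$ lies between the two extreme tents, so one tent has the same value of $\int w^{-2}dx$. Replace $w$ by this tent. The slope then jumps downward, or not at all, at the apex and at both ends.

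The weight on the piece has been replaced by three nonnegative atoms. The transfer matrix is unchanged, and so is the increase of $\arg P$, because $P$ stays in a half-plane. The ends and apexes of the pieces give the required $6L+1$ vertices.
\end{proof}

The criterion has polynomial size, so realizability belongs to $\ER$.

\subsubsection{Producing a list of cyclic orders}

Fix a cyclic order on the $n$ fast neurons and another on the slow neurons, and distinguish one slow neuron as the \emph{marker}. A \emph{round} is a word that lists every neuron once, begins with the marker, and respects both cyclic orders. Given rounds $U_1,\dots,U_R$, form
\begin{equation}\label{eq:word}
W=U_1U_1\,V_1\,U_2U_2\,V_2\cdots V_{R-1}\,U_RU_R .
\end{equation}
Here $V_r$ is the unique string of fast neurons, of length in $[3n,4n)$, for which the fast letters of $U_rV_rU_{r+1}$ follow their cyclic order. The length of $W$ is at most $6RN$.

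A \emph{witness} consists of configurations $X$ and $Y$ on the projective line, labeled by the fast and the slow neurons, and matrices $A_r\in SL_2(\R)$ such that $A_rX\cup Y$ has the strict cyclic order $U_r$. It has \emph{size} $B\ge1$ if $\|A_r\|\le B$ and the points of each $A_rX\cup Y$ are at least $1/B$ apart in angle.

\begin{lemma}\label{lem:rounds}
(a) In each of the three models, if a two-frequency population fires in the order \eqref{eq:word}, then its points $-v_j$ at the middle of $U_1U_1$ are the configurations of a witness.

(b) If there is a witness of size $B$, then in the theta model $W$ is realized by a smooth stimulus whose amplitude and duration are polynomially bounded in $B$ and $R$.
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:snap}, the points have the order $U_r$ at the middle of $U_rU_r$. At that time they are $F_rX$ and $S_rY$ for some $F_r,S_r\in SL_2(\R)$. Take $A_r=S_r^{-1}F_r$.

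(b) Rotate so that the marker is at angle zero, and put $\delta=1/(4B^2)$. Let the unit vectors $n_j$ represent the points of $X$ and $Y$. Set
\[
P(s)=\pm A_r^{-1}e(s)\quad\text{on }[2\pi(r-1)-\delta,\ 2\pi r-2\delta].
\]
The zeros in this interval spell $U_rU_r$ and lie at least $\delta$ from its ends.

It remains to define $P$ on each bridge $[2\pi r-2\delta,2\pi r-\delta]$, which contains no slow zero. Choose the turning angle $\Theta$ across the bridge so that exactly the letters of $V_r$ are crossed. This fixes the sign on the next interval, and $2\pi<\Theta<4\pi$. Put $k=\lfloor2\Theta/\pi\rfloor\le7$ and $\phi=\Theta/k$. Then $\pi/2\le\phi<5\pi/8$, so $\sin\phi>0.9$ and $\sin2\phi\le0$.

Let $P_0$ and $P_k$ be the given end values. For $0<i<k$ put
\[
P_i=\rho\,e(\arg P_0+i\phi),\qquad 0<\rho\le1/(4B),
\]
and for $1\le i\le k$ put $h_i=\arcsin\det(P_{i-1},P_i)$. Since $|P_0|,|P_k|\in[1/B,B]$,
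\[
1.8\rho/B\le h_1+\dots+h_k\le11B\rho .
\]
We can therefore choose $\rho$ so that this sum equals $\delta$, and then $\rho\ge\delta/(11B)$. Join the points by the arcs \eqref{eq:arc}.

The interior masses \eqref{eq:mass} are positive because $\sin2\phi\le0$. At the left end, \eqref{eq:mass} applies with $h_0=\pi/2$, where $P_{-1}$ is the value of $P$ a distance $\pi/2$ earlier. Its numerator is at least $\cos h_1-B\rho>0$. The right end is the same. We have obtained a positive atomic weight whose zeros spell $W$.

We next make the smoothing quantitative. Since $\sin h_i\ge0.9\rho^2$, the quantities $|P|$, $|P'|$ and the total mass are polynomially bounded in $B$ and $R$. So is $1/|P|\le|P'|$. The points of $X$ are at least $B^{-3}$ apart. Hence there is a polynomial $Q(B,R)\ge1$ such that
\begin{equation}\label{eq:speed}
1/Q\le(\arg P)'\le Q,
\end{equation}
and all zeros are at least $1/Q$ from each other and from the ends of the whole interval.

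Take $m=\eps+\mu_\eps$, and let $\kappa$ be within $\eps$ of $1$. Let $P_\kappa$ be the vector solution of \eqref{eq:kappa} with the initial data of $P$. Cut the interval at the ends of the $O(R)$ mollified atoms. On each piece, the transfer matrix changes by at most $\eps$ times a polynomial.

The unperturbed fundamental matrices have determinant one and polynomial norm. In the frame they define, each perturbed transfer matrix is therefore the identity up to $\eps$ times a polynomial, and the same holds for products of $O(R)$ such matrices. Across a mollified atom, $P_\kappa$ itself moves by an amount of the same order. After enlarging $Q$, we get
\begin{equation}\label{eq:close}
|\arg P_\kappa-\arg P|\le Q\eps\qquad\text{for }\eps\le1/Q .
\end{equation}
The same estimate holds for $|\kappa|\le\eps$, with $e(s)$ in place of $P(s)$.

Choose $\eps=Q^{-3}/16$. By \eqref{eq:speed} and \eqref{eq:close}, each zero moves by at most $1/(16Q)$, so the order is still $W$. The functions $m$, $1/m$, $m'$ and $m''$ are polynomially bounded, and \eqref{eq:liouville} gives the stimulus.
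\end{proof}

Call a round \emph{separated} if its slow neurons are cyclically consecutive. Such a round imposes no further condition on $X$ and $Y$. Indeed, a matrix of large norm, expanding at the middle of a chosen gap of $X$, compresses $X$ into any chosen gap of $Y$. Adding separated rounds increases the size of a witness only polynomially.

\subsubsection{Encoding polynomial inequalities}

A \emph{program} is a finite set of strict inequalities between quantities computed from positive variables by additions, multiplications and inversions. Its size is the number of variables, operations and inequalities. Positive integer constants are available, since $1=u\cdot u^{-1}$.

\begin{lemma}\label{lem:encode}
From a program of size $p$ one can compute in polynomial time $O(p)$ rounds on $O(p)$ neurons, with a block of four consecutive fast neurons for each variable, such that:

(a) For every witness, the cross-ratios of these blocks solve the program.

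(b) If the program has a solution, there is a witness.

(c) Suppose that each inequality is computed separately by a bounded number of operations, and that there is a solution with values in a fixed finite set. Then there is a witness of size polynomial in $p$.
\end{lemma}

\begin{proof}
\emph{Step 1: elementary constraints.} Let $G(x,y)=x(1+y)$. Then
\[
xy=G\big(G(x,y)^{-1},y^{-1}\big)^{-1},\qquad x+y=G(x,yx^{-1}).
\]
So we may assume that the only operations are $G$ and inversion.

We attach a lower bound $f^-$ and an upper bound $f^+$ to each computed quantity $f$. For an original variable put $u^\pm=u$, and for an inverse put $(1/f)^\pm=1/f^\mp$. For $f=G(f_1,f_2)$, introduce two new variables with
\[
f^-<G(f_1^-,f_2^-),\qquad f^+>G(f_1^+,f_2^+).
\]
Replace each inequality $f<g$ by $f^+<g^-$. Since $G$ is continuous and increasing, the solution set in the original variables is unchanged. Every constraint now has one of the forms
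\[
x<y,\qquad w<G(x,y),\qquad w>G(x,y),
\]
where each of $x,y,w$ is a variable or the inverse of one.

\emph{Step 2: gates.} Give each variable four consecutive fast neurons. Their cross-ratio represents the variable, and a cyclic shift of the four represents its inverse.

Give each constraint a \emph{gate} of five consecutive slow neurons $g_1,\dots,g_5$. The marker is one further slow neuron. Any gate can be normalized to $(-1,0,\alpha,\alpha(1+\beta),\infty)$, and all $\alpha,\beta>0$ can occur. Then
\begin{gather*}
[g_2,g_3,g_5,g_1]=\alpha,\qquad[g_3,g_4,g_5,g_2]=\beta,\\
[g_2,g_4,g_5,g_1]=G(\alpha,\beta)=:\gamma .
\end{gather*}
The three kinds of constraint are equivalent, respectively, to the existence of a gate with
\begin{gather*}
x<\alpha<y;\qquad \alpha<x,\ \beta<y,\ w<\gamma;\\
x<\alpha,\ y<\beta,\ \gamma<w .
\end{gather*}
After inverting both sides where necessary, each of these comparisons reads $[a,b,c,d]<[a',b',c',d']$, with a variable block on the left and four neurons of a gate on the right.

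\emph{Step 3: one round for each comparison.} Exchanging $(a',b')$ with $(c',d')$ does not change the cross-ratio. We may thus assume that the fifth gate neuron is not in the arc $(a',b')$. Order eight neurons as in \eqref{eq:nest}, and insert the fifth gate neuron in its arc. If that arc is $(c',d')$, put it between $c$ and $d$.

Insert all other fast neurons immediately before the first neuron of the variable block. Insert all other slow neurons immediately before the first neuron of the gate. Reading from the marker gives a round that depends only on the program. Statement (a) follows from \eqref{eq:nest}.

\emph{Step 4: the witness.} Given a solution, choose a model configuration for each block and each gate. For a comparison, the element of $SL_2(\R)$ that sends $a,c,d$ to $a',c',d'$ sends $b$ strictly inside $(a',b')$. Moving the three targets slightly inward gives the required order on the nine points.

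Add to each model an auxiliary point just before its first point. Take it so close that, in every comparison, no point of the other model lies between them or coincides with either. Change coordinates in each model so that its auxiliary point is $\infty$ and its other points lie in $[0,1]$. Call the resulting sets $X_i$ and $Y_g$, with $i,g\ge1$, and put
\[
X=\bigcup_i(i\Lambda+X_i),\qquad Y=\{0\}\cup\bigcup_g(g\Lambda+Y_g),
\]
with the marker at $0$. In the coordinate of any one block or gate, all other points of its class approach the auxiliary point as $\Lambda\to\infty$. For large $\Lambda$, the maps above, composed with the translations by $-i\Lambda$ and $g\Lambda$, therefore form a witness. This proves (b).

Under the hypothesis of (c), the new variables and the gate values can be chosen from a fixed finite set. Only finitely many models and comparison maps are then needed, so $\Lambda$ is a constant. The translations have norm $O(p)$, and a matrix of norm $B$ distorts angles by a factor at most $B^2$. Thus all norms and reciprocal distances are polynomial in $p$.
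\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:er}]
(a) Membership in $\ER$ follows from Proposition \ref{prop:crit}. A system of strict polynomial inequalities becomes a program of polynomial size when each real variable and each intermediate quantity is written as a difference of two positive ones. By Lemmas \ref{lem:rounds} and \ref{lem:encode}, the system is solvable exactly when the word \eqref{eq:word} is realizable.

(b) Use the unsolvable program $u_1<u_2<\dots<u_{k+1}<u_1$, which has $k+1$ gates. Any set of $k$ neurons misses one gate. When the neurons of that gate are deleted, its two rounds become separated, and the other rounds encode a solvable chain. The remaining word is realizable, and hence so is its restriction to the $k$ neurons.
\end{proof}

\subsubsection{The minimum power}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $p$ be the total number of variables and clauses of the formula, plus a sufficiently large constant. Represent each Boolean variable by a positive variable $u$ and its negation by $1/u$. Add variables $w_0,\dots,w_p$, and impose
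\[
l_1+l_2+l_3+w_0>5,\qquad w_{i+1}>w_i^2
\]
for each clause $l_1\vee l_2\vee l_3$ and each $i<p$. This program is always solvable, because $w_0$ may be large.

Let $a,b,c,d$ be the block of $w_p$, let $o$ be the marker, and let $o'$ be the next slow neuron. Append two separated rounds to those of Lemma \ref{lem:encode}. In the first, all slow neurons lie between $b$ and $c$, starting with $o$. In the second, all fast neurons lie between $o$ and $o'$, starting with $a$. The resulting word $W$ is realizable. It has $N$ neurons with $p\le N=O(p)$, and its length is $L=O(N^2)$.

\emph{Case I: the formula is satisfiable.} Give true literals the value $5$ and false literals the value $1/5$, and put $w_i=1/2$ for all $i$. Lemmas \ref{lem:encode}(c) and \ref{lem:rounds}(b) give a stimulus of polynomial amplitude and duration. Hence $\mathcal E(W)\le N^C$.

\emph{Case II: the formula is unsatisfiable.} Consider any realization of $W$, with duration $T$ and power $E$. Its cross-ratios solve the program. Declare a Boolean variable true when $u>1$. Some clause then has $l_1,l_2,l_3\le1$. Thus $w_0>2$, and $w_p>2^{2^p}$.

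Work in the coordinates \eqref{eq:theta}. The $\theta$-derivative of the right-hand side is at most $1+\lambda_F+|I|$ in absolute value. Between any two times, an arc joining neurons of equal frequency therefore changes in length by a factor at most
\[
H=\exp\int_0^T(1+\lambda_F+|I|)\,dt .
\]
Write $|xy|$ for the length of the arc from $x$ to $y$ in the direction of the rounds, and put $\ell=|ab|+|cd|$. Let subscripts $1$ and $2$ refer to the instants at which Lemma \ref{lem:snap} applies to the two appended rounds. Their orders give
\begin{align*}
\ell_1&\le H\ell_2\le H|oo'|_2\le H^2|oo'|_1\le H^2|bc|_1,\\
\ell_1&\le|o'o|_1\le H|o'o|_2\le H|da|_2\le H^2|da|_1 .
\end{align*}
The complements of the arcs $bc$ and $da$ have length at least $\ell$. At the first instant, both $\sin(|bc|/2)$ and $\sin(|da|/2)$ are thus at least $\ell/(\pi H^2)$. Hence
\[
w_p=\frac{\sin(|ab|/2)\sin(|cd|/2)}{\sin(|bc|/2)\sin(|da|/2)}\le\frac{\pi^2}{16}H^4 .
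\]
Since $|I|\le1+I^2$, it follows that $2^p=O(T+E)$.

Finally, integrate the equivalent equation \eqref{eq:sniper} for a slow neuron. This gives
\[
2\pi(L+1)\ge\omega_ST-\frac4{\omega_S}\int_0^T|I|\,dt\ge\frac{\omega_S}2T-\frac8{\omega_S^3}E .
\]
So $T=O(L+E)$, and $2^p=O(p^2+E)$. As $p$ is large and $N=O(p)$, we conclude that $E\ge2^{cN}$.
\end{proof}

\subsection{All Three Models with Distinct Frequencies}

We now prove Theorem \ref{thm:np}. Each neuron of a two-frequency population will be replaced by a pair whose frequencies bracket its own.

Given a formula, represent literals as above and use the program
\[
l_1+l_2+l_3>3\qquad\text{for each clause}.
\]
A solution gives a satisfying assignment, because each clause has a literal greater than one. Conversely, a satisfying assignment gives a solution with values in $\{3,1/3\}$. Let $W$ be the associated word \eqref{eq:word}, on neurons $j=1,\dots,N_0$.

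Lemma \ref{lem:encode}(c) supplies a bound $B$ that is a fixed polynomial in the size of the formula. Let $Q=Q(B,R)$ and $\eps=Q^{-3}/16$ be as in the proof of Lemma \ref{lem:rounds}. These numbers can be computed without knowing a solution. Put
\[
D=\lceil3N_0/\eps\rceil,\quad K=\lceil3D/\eps\rceil,\quad\Delta=(K+D)^2-K^2 .
\]
Replace neuron $j$ by two neurons $j^+$ and $j^-$ with frequencies $2k$, where
\[
k=\begin{cases}K\pm j&\text{if $j$ is slow},\\ K+D\pm j&\text{if $j$ is fast}.\end{cases}
\]
These are distinct integers of polynomial size, and $\lambda=k^2$. Let $\widehat W$ be obtained from $W$ by replacing each letter $j$ by $j^+j^-$.

The raster has two parts. In the first, the neuron with frequency $2k$ fires at its unforced times $i\pi/k$, $0<i<k$. The last of these spikes is at $t_0=\pi-\pi/k_{\max}$. In the second, the letters of $\widehat W$ fire at the times $t_0+\tau,t_0+2\tau,\dots$. Here $\tau=\pi/M$, and $M$ is a polynomially bounded integer with $\tau<2\eps\sqrt{\eps/\Delta}$. The raster is computable in polynomial time.

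\subsubsection{A stimulus yields a satisfying assignment}

Suppose that some stimulus makes the population fire the consecutive spikes $\widehat W$. For each $j$, add a virtual neuron driven by the same stimulus, with frequency $2K$ if $j$ is slow and $2(K+D)$ if $j$ is fast. Choose its phase so that it spikes between the first $j^+$ and the first $j^-$ of $\widehat W$.

By Sturm's theorem, if a faster neuron spikes before a slower one, then its next spike also precedes the next spike of the slower one. By induction, each later spike of the virtual neuron lies strictly between the corresponding spikes of $j^+$ and $j^-$.

From the chosen spikes onward, the virtual neurons thus fire in the order $W$. Any earlier spikes play no role in Lemma \ref{lem:snap}. The virtual population has exactly two frequencies, so Lemmas \ref{lem:rounds}(a) and \ref{lem:encode}(a) show that the formula is satisfiable. This proves part (b) in all three models.

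\subsubsection{A satisfying assignment yields a stimulus}

Take a witness of size $B$, and let $m\ge\eps$ be the smooth weight constructed in Lemma \ref{lem:rounds}(b). For each new neuron, $\kappa=(k^2-K^2)/\Delta$ is within $3N_0/D\le\eps$ of $0$ or $1$, so \eqref{eq:close} applies.

Give $j^+$ and $j^-$ the vector $n_j$ rotated by $-2Q\eps$ and $+2Q\eps$, respectively. By \eqref{eq:speed} and \eqref{eq:close}, each zero of $j$ for the atomic weight is replaced by an earlier zero of $j^+$ and a later zero of $j^-$. Each displacement lies between $\eps$ and $3/(16Q)$. The zeros therefore spell $\widehat W$, and they are at least $2\eps$ from each other and from the left end. The corresponding time gaps are at least $2\eps\sqrt{\eps/\Delta}>\tau$.

The equation for these neurons is
\[
y''+\Big(q+\lambda\frac m\Delta\Big)y=0,\qquad q=1-\frac{K^2m}\Delta\le0,
\]
where the inequality follows from $\Delta\le3KD$. Let $u$ solve $u''+qu=0$ with $u=1$ and large positive $u'$ at the left end. Then $u$ stays positive, and \eqref{eq:gauge} gives
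\begin{equation}\label{eq:string}
w_{xx}+\lambda\,\widehat m(x)\,w=0
\end{equation}
with the same firing order and the same times. Number the new neurons by $i$. For large $u'$, all the initial values $b_i=-w_{i,x}/w_i$ are positive. Compressing $x$ by a factor $\Gamma$ and multiplying $\widehat m$ by $\Gamma^2$ replaces $b_i$ by $\Gamma b_i$, and again preserves the times.

It remains to reach these initial values from a common spike. Take \eqref{eq:string} on $[0,\pi]$ with weight one and $w_i=\sin k_ix$. Perturb the weight by a smooth function $\eta$ with compact support in $(t_0,\pi)$. At $\eta=0$, the map $\eta\mapsto\big(w_i(\pi)/w_{i,x}(\pi)\big)_i$ vanishes and has derivative
\[
\eta\mapsto\Big(\int\eta(x)\sin^2(k_ix)\,dx\Big)_i .
\]
This derivative is onto, since the functions $\sin^2k_ix$ are linearly independent on every interval. For large $\Gamma$, a small $\eta$ therefore gives $w_i(\pi)/w_{i,x}(\pi)=-1/(\Gamma b_i)$ for all $i$. These ratios are negative, so the zeros that were at $\pi$ have moved to its right. No zero lies in $(t_0,\pi]$.

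Attach the rescaled weight $\widehat m$ at $x=\pi$, and smooth the jump by a change that is small in $L^1$. The zeros up to $t_0$ are exactly the first part of the raster. The later zeros spell $\widehat W$, with all time gaps greater than $\tau$. Lemma \ref{lem:time}, applied with $s_0=t_0$, makes each of these gaps equal to $\tau$.

The final equation has the form \eqref{eq:weight} with $q=0$. Its weight gives a smooth theta or SNIPER stimulus by \eqref{eq:liouville}, and a smooth sinusoidal stimulus by $zI=\dot m/(2m)$. Each produces the raster from $\theta_j(0)=0$. This proves part (a) and completes the proof of Theorem \ref{thm:np}. \qed

\section{Conclusion and Future Work}

For the three phase models considered here, the minimum-power problem is explicit for one neuron but NP-hard for a population with a fully specified raster. The difficulty is already present in the order of the spikes, so it is removed neither by unlimited amplitude nor by timing tolerances that preserve this order. For theta and SNIPER populations with two frequencies and free initial phases, we characterized the realizable orders, determined the exact complexity of recognizing them, and showed that their power can be exponential.

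The NP-hardness and $\ER$-completeness of feasibility also hold for theta networks in which every neuron receives the same smooth recurrent current $J(\theta_1,\dots,\theta_N)$, because that current can be absorbed into $I$.

These are worst-case results, and the hard instances of Theorem \ref{thm:np} have their frequencies in two narrow bands. We do not know whether feasibility remains hard for equally spaced frequencies, or whether realizability belongs to $\ER$ for three or more frequencies. The proofs use the conservation of cross-ratios, so general phase response curves and conductance-based models will require other methods.

\end{document}
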